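# SILVEY'S CONDITION FOR SEVERAL CRITERIA: THE EXACT COST OF A COMMON COMPLEMENTARY SUBSPACE

Claude

*Autonomous unpublished manuscript*

A singular information matrix $M$ is tested for optimality by completing it to $M+HH'$, where $H$ spans a suitable complement of its range. We ask whether one $H$ can serve $m$ criteria whose parameter systems are estimable under $M$. In general it cannot. However, $H$ can always be chosen so that none of the $m$ Kiefer-Wolfowitz functions increases by more than a factor $\sigma_m$, where $\sigma_2=4/3$, $\sigma_3=9/5$, and $\sigma_m=(1+\sqrt m)^2/4$ for $m\ge4$. Among constants independent of the number of parameters these are the best possible, already for $D$-criteria in first-order regression. They are attained precisely when $m\le3$ or $m$ is a square. We also determine the families of parameter systems for which there is never any loss.

*Key words and phrases.* Optimal design, singular information matrix, subgradient, side conditions, projection constant, sums of projections.

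**1. Introduction.** When an information matrix $M$ is singular, the outcome of the usual optimality test depends on the generalized inverse that is used. Silvey (1978) proposed the inverses $(M+HH')^{-1}$, with the range of $H$ complementary to that of $M$. Pukelsheim and Titterington (1983) proved his conjecture that an optimal $M$ passes the test for at least one $H$. Related descriptions of the subgradients at a singular matrix are given by Pukelsheim (1980; 1993, Chapter 7) and Gaffke (1985).

The matrix $H$ in that theorem is constructed from the criterion. Yet $H$ has a meaning which does not involve the criterion: the equations $H'\beta=0$ are side conditions which make the whole parameter $\beta$ identifiable under the design. If a design is optimal for several purposes, it is therefore natural to ask whether one set of side conditions exhibits all of its optimality properties and, if not, how much must be given up. Equivalence theorems for multiple objectives (Cook and Wong, 1994; Gao, Ye, Zeng and Zhou, 2023) test a single compromise between the criteria, and we have not found the present question in the literature.

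For $m$ criteria, the known construction applied to a sum of normalized subgradients bounds the loss by a factor $m$. We show that the exact factor is

$$\sigma_m=\min\left\{\frac{m^2}{2m-1},\ \frac{(1+\sqrt m)^2}{4}\right\}. \tag{1}$$

The first expression applies for $m\le3$ and the second for $m\ge4$, so that the sequence begins $1,\ 4/3,\ 9/5,\ 9/4,\ (3+\sqrt5)/2$.

Section 2 translates the choice of $H$ into the choice of a projector. Section 3 proves the upper bound by explicit constructions, and Section 4 shows that it cannot be improved. Section 5 expresses the result in terms of efficiencies under side conditions. Section 6 shows that, trivial cases apart, the loss can always be avoided if and only if the parameter systems are linearly independent.

The closest mathematical precedent lies in the theory of projection constants. König, Lewis and Lin (1983) showed that a subspace of $\ell_\infty^m$ of dimension $\gamma m$ admits a projection of norm at most

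$$\psi_m(\gamma)=\gamma+\{(m-1)\gamma(1-\gamma)\}^{1/2}. \tag{2}$$

Their bound is exact only when a suitable equiangular tight frame exists; see also Deręgowska and Lewandowska (2023). The maximum of $\psi_m$ is $(1+\sqrt m)/2$, so the second term of (1) has a familiar form. Our problem replaces the $m$ coordinates by $m$ Euclidean spaces. In this setting we obtain the exact constant for every $m$, with exceptional values at $m=2$ and $m=3$ (Corollary 2.1). The different problem of bounding one projection in each of several weighted Hilbert norms is studied in the preprint arXiv:2612.25902.

Throughout, [PT] stands for Pukelsheim and Titterington (1983), whose notation we retain.

**2. Complementary subspaces and projectors.** We write NND($k$) and PD($k$) for the symmetric non-negative definite and positive definite $k\times k$ matrices, $\le$ for the Loewner ordering, and $\langle A,B\rangle=\operatorname{tr}AB$. A *projector* is an idempotent matrix, not necessarily symmetric. The competing information matrices form a compact convex set $\mathcal M\subset\mathrm{NND}(k)$ which meets PD($k$), and we put

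$$h(B)=\max_{A\in\mathcal M}\langle A,B\rangle .$$

A *criterion* is specified by a $k\times s$ matrix $K$ of rank $s$ and an information functional $j$. The latter is a non-negative, concave, positively homogeneous function on NND($s$) which is positive on PD($s$). Its polar is $j^0(D)=\inf_{C\in \mathrm{PD}(s)}\langle C,D\rangle/j(C)$.

Let $\mathcal A(K)$ consist of the $A\in\mathrm{NND}(k)$ with $\operatorname{range}A\supset\operatorname{range}K$. Put $J(A)=(K'A^-K)^{-1}$ on $\mathcal A(K)$ and $J(A)=0$ elsewhere, and let $g=\log\circ j\circ J$. Recall that

$$KJ(A)K'\le A,\quad\text{with equality if }\operatorname{range}A=\operatorname{range}K. \tag{3}$$

A matrix in $\mathcal M$ is *$g$-optimal* if it maximizes $g$ over $\mathcal M$. For $M\in\mathcal A(K)$, the set $\partial g(M)$ consists of the symmetric $B$ with $g(A)\le g(M)+\langle A-M,B\rangle$ for all $A\in\mathrm{NND}(k)$. The *Kiefer-Wolfowitz function* is

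$$d_g(M)=\inf_{B\in\partial g(M)}h(B).$$

Finally, $\mathcal H(M)$ consists of the matrices whose columns form a basis of a complement of $\operatorname{range}M$, with $\mathcal H(M)=\{0\}$ for non-singular $M$.

We use three results of [PT]. They hold for $M\in\mathcal A(K)$, where $g$ and its closure have the same subgradients.

(F1) $B\in\partial g(M)$ if and only if $B\in\mathrm{NND}(k)$ and $\langle M,B\rangle=1=j(J(M))\,j^0(K'BK)$ ([PT], Lemma 1).

(F2) For $H\in\mathcal H(M)$ we have $J(M+HH')=J(M)$. The set $\partial g(M+HH')$ is a non-empty subset of $\partial g(M)$, and its members satisfy $BH=0$ ([PT], Section 5 and Lemma 3).

(F3) The infimum defining $d_g(M)$ is attained. If $M\in\mathcal M$ then $d_g(M)\ge1$, with equality if and only if $M$ is $g$-optimal ([PT], Lemma 4 and Theorem 3).

In particular $d_g(M+HH')\ge d_g(M)$, and Silvey's condition reads $d_g(M+HH')=1$.

With $H\in\mathcal H(M)$ we associate the projector $P$ onto $\operatorname{range}M$ along $\operatorname{range}H$. Every projector onto $\operatorname{range}M$ arises in this way. The first lemma puts known properties of subgradients into the form we need.

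LEMMA 1. *Let $M\in\mathcal A(K)$ and $H\in\mathcal H(M)$. Then*

(i) $\partial g(M+HH')=\{P'BP: B\in\partial g(M)\}$;

(ii) $\operatorname{range}MB\subset\operatorname{range}K$ *for every* $B\in\partial g(M)$.

PROOF. We have $PM=M$, $PK=K$ and $PH=0$. Hence, if $B$ satisfies (F1) at $M$, then $P'BP$ satisfies it at $M+HH'$. Conversely, by (F2), any $B\in\partial g(M+HH')$ lies in $\partial g(M)$ and satisfies $B(I-P)=0$, so that $B=P'BP$. This proves (i).

For (ii) take $A=KJ(M)K'$. Then $g(A)=g(M)$, whence $\langle M-A,B\rangle\le0$. Both $M-A$ and $B$ are non-negative definite, so $MB=AB$, and (ii) follows.

Our counterexamples to a common choice of $H$ use $D$-criteria of the following kind.

LEMMA 2. *Let $M\in\mathcal M$, and let $E$ be a $k\times s$ matrix with $E'ME=I_s/s$ and $h(EE')=1$. Take $K=ME$ and $j=\det^{1/s}$. Then $M$ is $g$-optimal, and*

$$d_g(M+HH')=h(P'EE'P)\quad\text{for all } H\in\mathcal H(M).$$

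PROOF. Here $J(M)=sI_s$, $K'EE'K=I_s/s^2$ and $j^0=s\det^{1/s}$. Thus $EE'\in\partial g(M)$ by (F1), and $M$ is optimal by (F3). Since $g$ is differentiable on PD($k$), the matrix $P'EE'P$ supplied by Lemma 1 is its only subgradient at $M+HH'$.

**3. A common complement for $m$ criteria.** We first solve a problem about partitioned vectors. Write $x\in R^{mp}$ as $(x_1,\dots,x_m)$ with $x_i\in R^p$, and let $|\cdot|$ be the Euclidean norm. Let $E_i$ be the $mp\times p$ matrix with $E_i'x=x_i$, and put $F_i=E_iE_i'$.

LEMMA 3. *Let $V$ be a subspace of $R^{mp}$.*

(i) *If $m\ge2$, there is a projector $Q$ onto $V$ such that, for all $x$ and $i$,*

$$|(Qx)_i|^2\le|x_i|^2+\frac{m-1}{2m-1}\sum_{l\ne i}|x_l|^2. \tag{4}$$

(ii) *The orthogonal projector $\Pi$ onto $V$ satisfies, for all $x$ and $i$,*

$$|(\Pi x)_i|^2\le\frac{1+\sqrt m}{4}\left(|x_i|^2+\frac{|x|^2}{\sqrt m}\right). \tag{5}$$

*Equality in (5) implies $Sx=\sqrt m\,F_ix$, where $S=2\Pi-I$.*

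PROOF. (i) We may assume $V\ne R^{mp}$. Let the columns of $Y$ be an orthonormal basis of $V^\perp$, and put $Y_i=E_i'Y$ and $Z_i=Y_i'Y_i$. Then $Z_i\ge0$ and $\sum Z_i=I$. Define

$$a=\frac{m}{2(m-1)},\qquad b=\frac{m-1}{2m-1},\qquad R_i=I+a\Big(Z_i-\sum_lZ_l^2\Big),$$

and let

$$(Qx)_i=x_i-Y_iR_iY'x .$$

Since $\sum Z_iR_i=I$, we have $Y'Q=0$. Also $Qx=x$ for $x\in V$. Thus $Q$ is a projector onto $V$.

Put $D_i=a(Z_i-I/m)$, so that $D_i\le I/2$. We have $I/m\le\sum Z_l^2\le I$, the first inequality because $\sum Z_l^2-I/m=\sum(Z_l-I/m)^2$. As $a\le1$, it follows that

$$0\le R_i\le I+D_i\le(I-D_i)^{-1}.$$

Hence $(I-D_i)^{1/2}R_i(I-D_i)^{1/2}$ lies between $0$ and $I$, and so dominates its own square. That is,

$$R_i(I-D_i)R_i\le R_i. \tag{6}$$

Moreover, the values of $a$ and $b$ give

$$Z_i+b^{-1}(I-Z_i)=2(I-D_i). \tag{7}$$

Now fix $i$, and write $z=Y'x$ and $y=R_iz$. Since $Y_i'x_i=z-\sum_{l\ne i}Y_l'x_l$,

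$$\begin{aligned}|(Qx)_i|^2&=|x_i|^2-2y'z+y'Z_iy+2\sum_{l\ne i}(Y_ly)'x_l\\ &\le|x_i|^2+b\sum_{l\ne i}|x_l|^2+y'\{Z_i+b^{-1}(I-Z_i)\}y-2y'z .\end{aligned}$$

By (7) the last two terms add up to $2z'\{R_i(I-D_i)R_i-R_i\}z$, which is non-positive by (6). This proves (4).

(ii) We have

$$4|(\Pi x)_i|^2=|x_i+(Sx)_i|^2\le(1+\sqrt m)|x_i|^2+(1+1/\sqrt m)|(Sx)_i|^2,$$

with equality only if $(Sx)_i=\sqrt m\,x_i$. Since $S$ is orthogonal, $|(Sx)_i|\le|x|$, with equality only if the other blocks of $Sx$ vanish. The assertions follow.

Let $\mathcal S$ be the set of $A\in\mathrm{NND}(mp)$ with $\langle A,F_l\rangle\le1$ for all $l$, and define

$$f(Q)=\max_i\max_{A\in\mathcal S}\langle QAQ',F_i\rangle .$$

The second half of the next proof uses the optimality condition for minimal projections, in the manner of Chalmers and Metcalf (1994).

LEMMA 4. *Every subspace $V$ of $R^{mp}$ is the range of a projector $Q$ with $f(Q)\le\sigma_m$. If $m\ge5$ is not a square, $Q$ can be chosen with $f(Q)<\sigma_m$.*

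PROOF. Write $A\in\mathcal S$ as a sum of matrices $xx'$ and add the corresponding inequalities (4) or (5). This gives $f(Q)\le1+(m-1)b=m^2/(2m-1)$ and $f(\Pi)\le(1+\sqrt m)^2/4$, which proves the first assertion.

Now let $m\ge5$, and suppose that no projector onto $V$ has $f(Q)<\sigma_m$. For every square matrix $X$ of order $mp$, the matrix $\Pi+\Pi X(I-\Pi)$ is such a projector. Hence $X\mapsto f(\Pi+\Pi X(I-\Pi))$ has its minimum, $\sigma_m$, at $X=0$.

This function is the maximum of a compact family of convex quadratics, indexed by the pairs $(i,A)$. Its subdifferential at $0$ is therefore the convex hull of the gradients of those members which attain the maximum (Hiriart-Urruty and Lemaréchal, 1993, Section VI.4.4). Thus there are finitely many maximizing pairs $(i_t,A_t)$, and weights $\mu_t>0$, with

$$\sum_t\mu_t(I-\Pi)A_t\Pi F_{i_t}\Pi=0. \tag{8}$$

Take one such pair $(i,A)$, and decompose $A$ into terms $xx'$. Each $x$ must give equality in (5). With $w=F_ix$ we obtain $Sx=\sqrt m\,w$ and, since $S^2=I$, also $x=\sqrt m\,Sw$. Consequently

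$$xx'\Pi F_i=\tfrac12\sqrt m(1+\sqrt m)\,Sww',$$

and $w$ belongs to the subspace

$$N_i=\{w: F_iw=w,\ F_iSw=w/\sqrt m\}.$$

As $(I-\Pi)S=-(I-\Pi)$, equation (8) becomes $(I-\Pi)W\Pi=0$, where $W\ne0$ is a positive combination of the matrices $ww'$. Being symmetric, $W$ then commutes with $\Pi$, so its range is invariant under $S$.

The subspaces $N_i$ are mutually orthogonal. Hence $\operatorname{range}W$ has an orthonormal basis drawn from their union, and the trace of $S$ on $\operatorname{range}W$ equals $(\operatorname{rank}W)/\sqrt m$. This trace is also an integer, because the eigenvalues of $S$ are $\pm1$. So $\sqrt m$ is rational, and $m$ is a square. The lemma follows.

THEOREM 1. *Let $g_1,\dots,g_m$ correspond to criteria $(K_i,j_i)$, and let $M\in\mathcal M$ lie in every $\mathcal A(K_i)$. Then there exists $H\in\mathcal H(M)$ such that*

$$d_{g_i}(M+HH')\le\sigma_m\,d_{g_i}(M),\qquad i=1,\dots,m. \tag{9}$$

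*If $m\ge5$ is not a square, all these inequalities can be made strict.*

PROOF. Put $d_i=d_{g_i}(M)$, and choose $B_i\in\partial g_i(M)$ with $h(B_i)=d_i$. Write $B_i/d_i=T_i'T_i$ with $T_i$ of order $k\times k$, and stack the $T_i$ into an $mk\times k$ matrix $T$. Then, with $p=k$, we have $TAT'\in\mathcal S$ for all $A\in\mathcal M$.

Let $L=\operatorname{range}M$, and let $Q$ be given by Lemma 4 for $V=T(L)$. Choose any projector $P_0$ onto $L$, and a linear map $T^-:V\to L$ with $TT^-v=v$. Then

$$P=P_0+T^-QT(I-P_0)$$

maps into $L$ and fixes $L$, so it is the projector associated with some $H\in\mathcal H(M)$. Since $QTP_0=TP_0$, it satisfies $TP=QT$. Therefore, for $A\in\mathcal M$,

$$\langle A,P'B_iP\rangle=d_i\langle QTAT'Q',F_i\rangle\le d_i\,f(Q).$$

By Lemma 1, $P'B_iP\in\partial g_i(M+HH')$, and the theorem follows.

Neither differentiability nor optimality has been assumed. If $M$ is optimal for all $m$ criteria, the right side of (9) is simply $\sigma_m$, and for $m=1$ we recover the necessity part of Theorem 2 of [PT]. Once the $B_i$ are known, an $H$ satisfying (9) is obtained by linear algebra alone.

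**4. Sharpness of the constants.** Consider first-order regression without intercept on a product of $m$ spheres,

$$\mathcal X=\{x\in R^{mp}:|x_1|=\dots=|x_m|=1\},\qquad\mathcal M=\operatorname{conv}\{xx':x\in\mathcal X\}.$$

Call $M\in\mathcal M$ *balanced* if $E_i'ME_i=I_p/p$ for all $i$. For such an $M$, let $g_i$ be the $D$-criterion for $K_i=ME_i$. By Lemma 2, $M$ is optimal for each of $g_1,\dots,g_m$, and

$$d_{g_i}(M+HH')=\max_{x\in\mathcal X}|(Px)_i|^2. \tag{10}$$

We therefore need balanced matrices whose ranges admit no small projector. For two or three criteria, circles suffice.

LEMMA 5. *Let $m\in\{2,3\}$ and $p=2$. There is a balanced $M$ such that every projector $P$ onto its range satisfies*

$$\max_i\max_{x\in\mathcal X}|(Px)_i|^2\ge m^2/(2m-1).$$

PROOF. Write $x_l=(u_l,v_l)$, and let $M$ be the information matrix of the design

$$u_l=\cos(\theta+2\pi l/m),\qquad v_l=\varepsilon_l\sin(\theta+2\pi l/m),$$

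where $\theta\in\{0,\pi/2\}$ and $\varepsilon_1,\dots,\varepsilon_m\in\{-1,1\}$ are independent and uniform. All diagonal entries of $M$ are $1/2$. The mixed moments of $u_i$ and $u_l$, $i\neq l$, equal $-1/(2m-2)$, and the remaining entries vanish. Thus $M$ is balanced, and its range is the hyperplane $\sum u_l=0$.

A projector onto this hyperplane has the form $Px=x-(\sum u_l)t$, where $t$ has blocks $(\tau_l,\eta_l)$ with $\sum\tau_l=1$. Choose $i$ with $\tau_i\ge1/m$. Put $\gamma=(m-1)/m$ and $c=\gamma^2/(1-\gamma^2)$, so that $c$ is $1/3$ or $4/5$. Take

$$x_i=(c,\pm\sqrt{1-c^2}),\qquad x_l=(-1,0)\quad\text{for } l\ne i.$$

The first coordinate of $(Px)_i$ is $c+\tau_i(m-1-c)\ge\gamma(1+c)$. For one of the two signs, the second coordinate has modulus at least $\sqrt{1-c^2}$. Hence

$$|(Px)_i|^2\ge\gamma^2(1+c)^2+1-c^2=\frac1{1-\gamma^2}=\frac{m^2}{2m-1},$$

as required.

In particular, a common $H$ fails to exist already in the four-parameter model with mean $\beta_1\cos\phi_1+\beta_2\sin\phi_1+\beta_3\cos\phi_2+\beta_4\sin\phi_2$.

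For $m\ge4$ the number $c$ exceeds one, and another construction is needed. It adapts the trace argument used for equiangular frames in the scalar theory. The initial symmetrization is borrowed from Dykema, Paulsen and Prakash (2019).

LEMMA 6. *Let $m\ge2$ and $0<\gamma<1$. Suppose that $m$ real orthogonal projectors of finite order have sum $\gamma^{-1}I$. Then, for some $p$, there is a balanced $M$ such that every projector $P$ onto its range satisfies*

$$\max_i\max_{x\in\mathcal X}|(Px)_i|\ge\psi_m(\gamma).$$

PROOF. Call the projectors $G_i$, and replace $G_i$ by the direct sum of the $G_{\pi(i)}$ over all permutations $\pi$. The sum is still $\gamma^{-1}I$. The projectors now have a common rank $n$, and $\operatorname{tr}G_iG_l$ has the same value for all $i\ne l$. If $r$ is their order, then $n\le r=\gamma mn$.

Write $G_i=U_iU_i'$ with $U_i'U_i=I_n$, and put $U=(U_1,\dots,U_m)$. Then $\Pi=\gamma U'U$ is an orthogonal projector of order $mn$ and rank $r$. Its $n\times n$ blocks satisfy $\Pi_{ii}=\gamma I_n$ and, in the Frobenius norm, $\sum_l\|\Pi_{li}\|^2=\operatorname{tr}\Pi_{ii}=\gamma n$. The terms with $l\ne i$ are equal, so each is $n\gamma(1-\gamma)/(m-1)$. Consequently every block of

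$$X=I+\kappa(\Pi-\gamma I),\qquad\kappa=\left\{\frac{m-1}{\gamma(1-\gamma)}\right\}^{1/2},$$

has $\|X_{li}\|^2=n$.

Take $p=nr$, and identify $R^{mp}$ with the $mn\times r$ matrices, partitioned into $m$ blocks of order $n\times r$. Let $O$ be uniformly distributed on the signed permutation matrices of order $r$. Its entries have mean zero and variance $1/r$, and are uncorrelated.

The random point $n^{-1/2}U'O$ lies in $\mathcal X$, and so defines a design. Its information matrix $M$ represents the linear map

$$y\mapsto(nr)^{-1}U'Uy=(\gamma p)^{-1}\Pi y .$$

Thus $M$ is balanced, and its range $L=\{y:\Pi y=y\}$ has dimension $r^2$.

Let $\hat X$ be the matrix of the map $y\mapsto Xy$. On $L$ this map is multiplication by $1+\kappa(1-\gamma)$. Hence every projector $P$ onto $L$ satisfies

$$\operatorname{tr}P\hat X=\operatorname{tr}\hat XP=\{1+\kappa(1-\gamma)\}r^2. \tag{11}$$

Let $O_n$ consist of the first $n$ rows of $O$, and regard $w=n^{-1/2}O_n$ as a vector in $R^p$. Then $|w|=1$ and $\mathsf E\,ww'=I_p/p$. The blocks of $\hat XE_iw$ are $n^{-1/2}X_{li}O_n$, and they have norm one because $O_nO_n'=I_n$. So $\hat XE_iw\in\mathcal X$, and

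$$\max_i\max_{x\in\mathcal X}|(Px)_i|\ge\frac1m\sum_i\mathsf E\,w'E_i'P\hat XE_iw=\frac{\operatorname{tr}P\hat X}{mp}.$$

Since $r^2/(mp)=\gamma$, equation (11) shows that the right side is $\gamma+\kappa\gamma(1-\gamma)=\psi_m(\gamma)$. This proves the lemma.

The projectors are provided by a theorem of Kruglyak, Rabanovich and Samoĭlenko (2002, Theorem 6), restated by Musat and Rørdam (2020, Theorem 2.2 and the preceding paragraph). We need the following part of it.

(KRS) *If $m\ge5$ and $\alpha$ is a rational number with $\alpha^2-m\alpha+m\le0$, then $\alpha I$ is a sum of $m$ orthogonal projectors on some non-zero finite-dimensional complex Hilbert space.*

Regarding that space as a real one, we obtain real projectors. Every such $\alpha$ exceeds one.

THEOREM 2. *Let $m\ge2$ and $\varepsilon>0$. For some $p$, the regression model on $\mathcal X$ has an information matrix $M$ which is optimal for each of $m$ $D$-criteria $g_1,\dots,g_m$, and for which*

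$$\max_i d_{g_i}(M+HH')\ge\sigma_m-\varepsilon\quad\text{for all }H\in\mathcal H(M).$$

*The same holds with $\varepsilon=0$ if and only if $m\le3$ or $m$ is a square.*

PROOF. For $m\le3$ combine (10) with Lemma 5. For $m\ge4$ put $\alpha_m=2\sqrt m/(1+\sqrt m)$, so that $\psi_m(1/\alpha_m)=(1+\sqrt m)/2=\sqrt{\sigma_m}$.

If $m=4$ then $\alpha_4=4/3$. The orthogonal projectors onto the four diagonals of a cube in $R^3$ have sum $(4/3)I$, and Lemma 6 applies.

If $m\ge5$ then

$$\alpha_m^2-m\alpha_m+m=\frac{m(5-m)}{(1+\sqrt m)^2}\le0 .$$

Thus $\alpha_m$ lies in the interval of (KRS), which has positive length. Apply Lemma 6 with $\gamma=1/\alpha$, for rational $\alpha$ in this interval tending to $\alpha_m$. If $m$ is a square we may take $\alpha=\alpha_m$. If it is not, Theorem 1 excludes $\varepsilon=0$, and the proof is finished.

The same lemmas settle a question about normed spaces. The *projection constant* of a subspace is the least operator norm of a projector onto it.

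COROLLARY 2.1. *Give $R^{mp}$ the norm $\max_i|x_i|$. The supremum of the projection constants of its subspaces, over all $p$, is $\sqrt{\sigma_m}$. It is attained if and only if $m\le3$ or $m$ is a square.*

PROOF. If $x$ is in the unit ball then $xx'\in\mathcal S$, so the squared norm of $Q$ is at most $f(Q)$. Lemma 4 therefore gives the upper bound and the cases of strict inequality. Since $\mathcal X$ lies in the unit ball, (10) and the examples of Theorem 2 give the rest, the case $m=1$ being trivial.

**5. Efficiency under side conditions.** The constants $\sigma_m$ also measure a loss of efficiency. If $H'\beta=0$ then $\beta=P'\beta$, so the regression vector $x$ may be replaced by $Px$. In the restricted model, a design with information matrix $A$ thus has information matrix $PAP'$. The side conditions leave $M$ unchanged, but they may help its competitors. The efficiency of $M$ in the restricted model is

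$$e_g(M,H)=j(J(M))\Big/\sup_{A\in\mathcal M}j(J(PAP')).$$

THEOREM 3. *If $M\in\mathcal M$ is optimal for $g_1,\dots,g_m$, then there exists $H\in\mathcal H(M)$ with*

$$e_{g_i}(M,H)\ge1/\sigma_m,\qquad i=1,\dots,m.$$

*No larger bound depending only on $m$ is valid, even when the criteria share the same $K$ and the $j_i$ are linear.*

PROOF. Let $B\in\partial g(M)$ and $A\in\mathcal A(K)$. The subgradient inequality at $\lambda A$ reads

$$\log\lambda+g(A)\le g(M)+\lambda\langle A,B\rangle-1,\qquad\lambda>0.$$

This forces $\langle A,B\rangle>0$, and the choice $\lambda=1/\langle A,B\rangle$ gives $j(J(A))\le j(J(M))\langle A,B\rangle$. The latter inequality is trivial for other $A\in\mathrm{NND}(k)$. Replacing $A$ by $PAP'$ and using Lemma 1, we find $e_g(M,H)\ge1/d_g(M+HH')$. The bound now follows from Theorem 1.

For sharpness we may assume $m\ge2$. Take a balanced $M$ from Section 4, let the columns of $K$ be a basis of its range, and use the linear functionals $j_i(C)=\langle KCK',F_i\rangle$. By (3),

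$$j_i(J(A))\le\langle A,F_i\rangle,\quad\text{with equality if }\operatorname{range}A=\operatorname{range}M.$$

Hence $M$ is optimal for each $j_i$, with value one. For positive definite $A$ the matrix $PAP'$ has the same range as $M$, and such $A$ are dense in $\mathcal M$. The reciprocal of the $i$th efficiency is therefore $h(P'F_iP)$, which is the right side of (10). The examples of Theorem 2 complete the argument.

Thus a design which is optimal for two criteria retains an efficiency of at least $3/4$ for both under well chosen side conditions. For three criteria the guarantee is $5/9$, and for four it is $4/9$.

**6. Parameter systems for which nothing is lost.** We finally fix $K_1,\dots,K_m$, with ranges $L_1,\dots,L_m$, and ask when the factor $\sigma_m$ can be replaced by one.

Two trivial situations are set aside. If the $L_i$ span $R^k$, every $M$ in $\bigcap\mathcal A(K_i)$ is non-singular and there is no $H$ to choose. If $L_i=L_l$ has dimension one, then $g_i$ and $g_l$ differ by a constant, and one of them may be deleted.

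THEOREM 4. *Suppose that $L_1+\dots+L_m\ne R^k$, and that no one-dimensional subspace occurs twice among the $L_i$. Then (a), (b) and (c) are equivalent.*

(a) *The sum $L_1+\dots+L_m$ is direct.*

(b) *For all $\mathcal M$, all $j_1,\dots,j_m$ and all $M\in\mathcal M\cap\bigcap_i\mathcal A(K_i)$, some $H\in\mathcal H(M)$ satisfies $d_{g_i}(M+HH')=d_{g_i}(M)$ for every $i$.*

(c) *For all such $\mathcal M$, $j_1,\dots,j_m$ and $M$, some $H\in\mathcal H(M)$ satisfies Silvey's condition for every $g_i$ for which $M$ is optimal.*

PROOF. (a) $\Rightarrow$ (b): Apply Theorem 1 to each criterion separately. By (F2) and (F3) we obtain $H_i\in\mathcal H(M)$ and $B_i\in\partial g_i(M)$ with $B_iH_i=0$ and $h(B_i)=d_{g_i}(M)$.

Suppose that $w_i\in\operatorname{range}B_i$ and $M\sum w_i=0$. By Lemma 1(ii), $Mw_i\in L_i$, so (a) gives $Mw_i=0$. Since also $H_i'w_i=0$, we have $w_i=0$.

Thus $W=\sum\operatorname{range}B_i$ meets the nullspace of $M$ only in $0$. Equivalently, $W^\perp+\operatorname{range}M=R^k$, so some $H\in\mathcal H(M)$ has its range in $W^\perp$. For this $H$ we have $B_iH=0$, and hence $B_i=P'B_iP\in\partial g_i(M+HH')$ for all $i$.

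(b) $\Rightarrow$ (c): This follows from (F3).

(c) $\Rightarrow$ (a): Suppose the sum is not direct. After renumbering, take a shortest relation

$$c_1+\dots+c_n=0,\qquad 0\ne c_i\in L_i.$$

Then $n\ge2$, and $c_1,\dots,c_{n-1}$ are linearly independent. If $n=2$, one of $L_1,L_2$ has dimension at least two. Let it be $L_1$, and choose $c_0\in L_1$ independent of $c_1$.

Let $L$ be a hyperplane containing all the $L_i$. With $\mathbf 1$ the vector of $n$ ones, define

$$M=\operatorname{diag}\left(\frac{nI_n-\mathbf 1\mathbf 1'}{n-1},\ I_{k-n}\right).$$

For the rest of the proof $x_l$ denotes a single coordinate of $x$, and $e_l$ the corresponding unit vector. Statement (c) is invariant under non-singular reparametrization. We may therefore assume that

$$L=\operatorname{range}M=\{x:x_1+\dots+x_n=0\},$$

that $c_i=Me_i$ for $i\le n$, and that $c_0=e_3$ if $n=2$.

For $i\le n$ let $\tilde E_i=e_i$, except that $\tilde E_1=(e_1,e_3)/\sqrt2$ when $n=2$. Take

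$$\mathcal M=\{A\in\mathrm{NND}(k):\langle A,\tilde E_i\tilde E_i'\rangle\le1\text{ for }i\le n,\ \ A_{ll}\le2\text{ for }l\le k\}.$$

This set is compact and convex and contains $I_k$ and $M$. Lemma 2 applies to each $\tilde E_i$.

The range of $M\tilde E_i$ lies in $L_i$, say $M\tilde E_i=K_iZ_i$, where $Z_i$ has $q_i$ columns. Define an information functional by $j_i(C)=\det(Z_i'C^-Z_i)^{-1/q_i}$ on $\mathcal A(Z_i)$, and by zero elsewhere. The resulting $g_i$ coincides on $\mathcal A(K_i)$ with the criterion of Lemma 2, and equals $-\infty$ outside. Hence $M$ is $g_i$-optimal, and

$$d_{g_i}(M+HH')\ge|\tilde E_i'Px|^2\quad\text{whenever }xx'\in\mathcal M. \tag{12}$$

The functionals $j_i$ with $i>n$ may be arbitrary.

Every projector onto $L$ has the form $Px=x-(x_1+\dots+x_n)t$ with $t_1+\dots+t_n=1$. We show that the right side of (12) always exceeds one for some $i\le n$ and some $x$ with $xx'\in\mathcal M$.

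If $n\ge3$, choose $i\le n$ with $t_i>0$, and take $x=2e_i-(e_1+\dots+e_n)$. Then $(Px)_i=1+(n-2)t_i>1$.

If $n=2$, there are three cases.

- For $t_2>0$, the vector $x=e_2-\sqrt2e_1$ gives $(Px)_2=1+(\sqrt2-1)t_2>1$.
- For $t_2<0$, the vector $x=e_2$ gives $(Px)_2=1-t_2>1$.
- For $t_2=0$, the vectors $x=e_2\pm\sqrt2e_3$ give $(Px)_1=-1$, and one of them gives $|(Px)_3|\ge\sqrt2$. For that vector $|\tilde E_1'Px|^2\ge3/2$.

Thus no $H$ satisfies Silvey's condition for all of $g_1,\dots,g_n$, although $M$ is optimal for each of them. So (c) fails, and the theorem is proved.
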